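# WHITENED SHEAF DIFFUSION AS A MULTISTABLE SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sheaf diffusion converges to the harmonic space of the sheaf Laplacian. SheaFormer combines it with a residual connection and a complex whitening, which can move features out of that space. We ask where the features go instead, and how many different limits there can be. For a fixed sheaf and one channel, we show that the whitened block is a Frank–Wolfe iteration whose attractors are exactly the strict local minimizers of the Dirichlet energy on a complex quadric. We then determine the largest possible number of attractors, as a function of the signal dimension, up to an additive three. There are at most $nd+1$ on $n$ nodes with stalk dimension $d$, and a single head on a directed graph can have $n-2$. This occurs at every magnetic charge that is not a multiple of $1/4$, whereas the multiples of $1/4$ allow at most two attractors on a directed graph. Few attractors can be robust: regardless of the size of the hypergraph, at most $6+\frac32\log_2(1/\eta)$ have an energy barrier of height at least $\eta$, and the logarithmic order is attained.

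## 1 INTRODUCTION AND PREVIOUS WORKS

Sheaf Neural Networks (Hansen & Gebhart, 2020; Bodnar et al., 2022) diffuse vector-valued node signals along learned restriction maps. Their behavior at large depth is usually studied through the harmonic space, which is the limit of linear diffusion (Bodnar et al., 2022; Dong et al., 2026). Normalization changes this limit, but in the real case the answer remains spectral. Scholkemper et al. (2025) prove that linearized graph networks with batch normalization approach a dominant eigenspace of the centered propagation operator, the same one for almost every input.

On directed hypergraphs, Mule et al. (2026) encode orientation by a phase controlled by a charge $q$, which makes the operator complex. SheaFormer (Anonymous, 2026) adds to the current representation a copy that is propagated by this operator and then whitened as in Trabelsi et al. (2018). Theorem 2 and Corollary 1 of that paper show that one such step can leave the harmonic space. One reason is that whitening mixes a signal with its conjugate, which is harmonic for the opposite charge. They do not address where repeated steps lead.

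We show that the limits are governed by a Hermitian form restricted to the vectors with $v^\top v=0$. Karow (2011) expresses the global optimum of such a problem through a one-parameter eigenvalue problem, while our question concerns its local optima. In dimension three it is a trust-region problem on a sphere, which has at most one local non-global minimizer (Martínez, 1994). The complex trust-region problem with one Hermitian constraint has none (Wang et al., 2021). For real homogeneous problems with two constraints, Song et al. (2021) give an example with two antipodal pairs of them. Our problem has three real constraints and a phase symmetry, and we know of no earlier count of its local optima or bound on their barriers. Our contributions are as follows:

1. We identify the attractors of the whitened block with the strict local minimizers of the energy on a quadric (Proposition 1).
2. We prove that there are at most $nd+1$ attractors, that $n-2$ occur with one head, and that on directed graphs the count is unbounded exactly when $4q\notin\mathbb Z$ (Theorems 1–3). The construction carries over to the complete SheaFormer layer (Corollary 1).
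3. We prove that the largest number of attractors with barrier at least $\eta$ is $\Theta(\log(1/\eta))$ (Theorem 4).

## 2 PRELIMINARIES

**Directed sheaf diffusion.** Consider a directed hypergraph on $n$ nodes with real restriction maps $F_{i\lhd e}\in\mathbb R^{d\times d}$. The boundary operator $B$ has the block $|e|^{-1/2}F_{i\lhd e}$ when $i$ is a head of $e$, the block $e^{-2\pi\mathbf iq}|e|^{-1/2}F_{i\lhd e}$ when $i$ is a tail, and zero otherwise. Let $D$ be block diagonal with $D_i=\sum_{e\ni i}F_{i\lhd e}^\top F_{i\lhd e}\succ0$. The normalized operators are

$$Q=D^{-1/2}B^*BD^{-1/2},\qquad L=I-Q,$$

and $0\preceq Q\preceq I$ (Mule et al., 2026). In a *directed graph*, every hyperedge consists of one tail and one distinct head. The *complete* directed graph contains both arcs between any two nodes.

**Centered signals.** Let $P$ project onto $\mathbf 1^\perp\subset\mathbb C^{nd}$, and assume that $N:=nd-1\ge3$. A real orthonormal basis identifies $\mathbf 1^\perp$ with $\mathbb C^N$ and preserves both $u^*v$ and $u^\top v$. We write $A$ for the restriction of $PQP$ to this space and $[v]$ for the complex line through $v\neq0$. Set

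$$f(v)=\frac{v^*Av}{\|v\|^2},\qquad \mathcal E(v)=\frac{v^*Lv}{\|v\|^2}=1-f(v).$$

We call $\mathcal E$ the *energy*. Both functions depend only on $[v]$.

**Complex whitening.** The map Norm centers a channel, forms the $2\times2$ covariance $C$ of its real and imaginary parts, and multiplies each entry by $(C+\epsilon(1+\operatorname{tr}C)I_2)^{-1/2}$. It then applies a learned $2\times2$ scale and a shift. Except in Corollary 1, we use the initial scale $I_2/\sqrt2$, zero shift and zero ridge $\epsilon$.

Identify $z$ with $Z=[\Re z\ \ \Im z]$, and call $z$ *regular* if $Z$ has rank two. Then $\mathrm{Norm}(z)=\sqrt{nd}\,\mathcal W(Pz)$, where $\mathcal W(Z)=Z(2Z^\top Z)^{-1/2}$ is defined on regular vectors. Its values are the *white* signals, whose lines form a smooth compact quadric:

$$\mathcal S=\{v\in\mathbb C^N:\|v\|=1,\ v^\top v=0\},\qquad \mathcal M=\{[v]:v\in\mathcal S\}.$$

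**The whitened block.** We iterate the step analyzed in Theorem 2 of Anonymous (2026), namely $x\mapsto x+\mathrm{Norm}(Qx)$, on one centered channel with a fixed sheaf. After dividing $x$ by $\sqrt{nd}$, it reads

$$x_{t+1}=x_t+\mathcal W(Ax_t).\tag{1}$$

The size of $x_t$ grows with depth, so we follow its direction. A line $[v]$ is an **attractor** if it has a neighborhood $U$ such that, whenever $[x_0]\in U$, all iterates are defined and $[x_t]\to[v]$.

## 3 THE WHITENED BLOCK AS OPTIMIZATION ON A QUADRIC

All proofs are in Appendix B, and two auxiliary lemmas are in Appendix A.

**The variational view.** The whitening $\mathcal W(z)$ maximizes $y\mapsto\Re z^*y$ over a spectral-norm ball. After rescaling, Eq. 1 is therefore the method of Frank & Wolfe (1956) for maximizing the convex function $y^*Ay$ over that ball. The resulting monotonicity is that of the generalized power method (Journée et al., 2010). Alcalde et al. (2026) give a similar reading of hardmax attention.

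**Proposition 1.** *The attractors of Eq. 1 are exactly the strict local minimizers of $\mathcal E$ on $\mathcal M$. Every attractor $[v]$ satisfies $Av=f(v)v+\mu\bar v$ for some $\mu\in\mathbb C$, and its energy lies in the closed interval between the two smallest eigenvalues of $I-A$.*

All attractors are thus as smooth as the second centered eigenvector. Because of the conjugate term they need not be eigenvectors, and the spectrum does not count them.

**Exceptional charges.** At multiples of $1/4$, a symmetry restores the spectral picture. The first case below is the familiar behavior of subspace iteration.

**Theorem 1.** ***(1)** If $2q\in\mathbb Z$, there are at most two attractors, and they are conjugate. **(2)** If $4q$ is an odd integer and the hypergraph is a directed graph, there is at most one attractor.*

## 4 THE NUMBER OF ATTRACTORS

**A three-point inequality.** Our upper bounds come from restricting the energy to the conic through three points of $\mathcal M$. We regard $\mathbb C^N$ as a real vector space, and write $\Psi(u,v)$ for the symmetric bilinear form of a real quadratic form $\Psi$. Let

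$$K_a(v)=v^*Av-f(a)\|v\|^2 .$$

**Lemma 1.** ***(1)** If $[a]$ is an attractor and $[u]\in\mathcal M\setminus\{[a]\}$ satisfies $f(u)\ge f(a)$, then $u^\top a\ne0$.*

***(2)** Let $[p],[a],[b]\in\mathcal M$ be distinct, with $f(p)\ge f(a)\ge f(b)$, and let $[a]$ and $[b]$ be attractors. Scale $a$ and $b$ so that $p^\top a=p^\top b=1$. Put $s=a^\top b$ and*

$$\Lambda(\Psi)=\Psi(a-sp)+2\Psi(a,b).$$

*Then $f(a)>f(b)$, $\Lambda(\|\cdot\|^2)<0$ and $\Lambda(K_p)\ge0$. Moreover, a path in $\mathcal M$ along which $f\ge f(b)$ joins $[a]$ to $[p]$.*

Attractors are defined only up to a phase, and the normalization $p^\top a=1$ selects one. With this choice, the lemma forces the real parts of any two attractors other than $[p]$ to form an obtuse angle. The classical bound on obtuse families (Rankin, 1955) then limits their number.

**Theorem 2.** *For every directed hypergraph, sheaf and charge, Eq. 1 has at most $nd+1$ attractors, and at most $nd$ if $nd$ is even.*

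**A nearly matching construction.** One head suffices to come within three of this bound.

**Theorem 3.** *For every $n\ge4$ and every $q$ with $4q\notin\mathbb Z$, there is a sheaf with $d=1$ on the complete directed graph on $n$ nodes for which Eq. 1 has at least $n-2$ attractors.*

Anonymous (2026) selects the charge from $\{0,0.05,\dots,0.25\}$. On directed graphs, the two endpoints of this grid allow at most two attractors, and each interior value allows $n-2$. That paper shows that role-aware restriction maps detect orientation without the phase. By Theorem 1, no fixed restriction maps reproduce this multistability without it.

**The complete layer.** With $d=1$, $c$ channels and no dropout, a hidden SheaFormer layer is

$$X\mapsto\sigma\big(X+\mathrm{Norm}(Q(X)XW_2)\big),\qquad \sigma(z)=z\,\mathbf 1[\Re z\ge0].\tag{2}$$

Its sheaf is recomputed from $X\in\mathbb C^{n\times c}$. With $\mathbf u_i=[\Re X_i\,\|\,\Im X_i]$, an arc $e=(i\to j)$ receives $F_{i\lhd e}=\mathbf u_iM^H\mathbf u_j^\top$ and $F_{j\lhd e}=\mathbf u_jM^T\mathbf u_i^\top$. The head and tail kernels form a real matrix $[M^H\ M^T]$ of rank at most $c$.

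**Corollary 1.** *Let $[v_1],\dots,[v_{n-2}]$ be attractors given by Theorem 3, with disjoint neighborhoods $U_1,\dots,U_{n-2}$. There is a layer of the form of Eq. 2, with $c=n+2$ and a ridge $\epsilon>0$, that has the following property. Let the first $n$ input channels be one-hot node identifiers. Let the last two have nonnegative real parts and a centered difference $x$ with $\|x\|\ge\sqrt n$. If $[x]$ is close enough to $[v_j]$, then the line of this difference stays in $U_j$ under any number of repetitions of the layer.*

## 5 ROBUST ATTRACTORS

**Energy barriers.** The *barrier* of an attractor $[a]$ is the infimum of $\max_\gamma\mathcal E-\mathcal E(a)$ over the paths $\gamma$ in $\mathcal M$ from $[a]$ to a point of strictly lower energy. A global minimizer has infinite barrier. Since $0\le\mathcal E\le1$, barriers are comparable across hypergraphs.

A second use of Lemma 1 shows that the normalized attractors grow geometrically in a seminorm attached to the global minimizer. On the other hand, an attractor with a long normalized vector has a low barrier. Together these facts give a bound that does not involve the dimension.

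**Theorem 4.** ***(1)** For every directed hypergraph, sheaf and charge, and every $\eta\in(0,1]$, at most $6+\frac32\log_2(1/\eta)$ attractors have barrier at least $\eta$.*

***(2)** There is an absolute constant $C>1$ such that, for every $m\ge1$ and every $q$ with $4q\notin\mathbb Z$, some sheaf with $d=1$ on the complete directed graph on $2m+4$ nodes has $m$ attractors with barrier at least $|\sin4\pi q|\,C^{-m}$.*

For a fixed charge with $4q\notin\mathbb Z$ and $\eta\le1/2$, the largest number of attractors with barrier at least $\eta$ in dimension at most $N$ is therefore $\Theta(\min\{N,\log(1/\eta)\})$. For example, no number of nodes or heads gives more than 42 attractors with barrier at least $2^{-24}$.

## 6 CONCLUSIONS

Complex whitening replaces the eigenvalue problem behind sheaf diffusion with an optimization problem on a quadric. At a generic charge this problem can have about one attractor per coordinate, but only logarithmically many have a barrier of a prescribed height.

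The exact maximum remains open: for $d=1$ it lies between $n-2$ and $n+1$. We also do not know whether $d>1$ diagonal heads can approach $nd$, or whether sparse graphs can approach $n$. The upper bounds concern one centered channel, a fixed sheaf and zero ridge, and we do not claim that every trajectory converges to an attractor.

## REPRODUCIBILITY STATEMENT

This work is theoretical and makes no claim about trained models. Section 2 states the model, and Appendices A and B contain complete proofs.

## A TOOLS FOR THE CONSTRUCTIONS

**Realizing a Hermitian form.** Up to a shift and a positive factor, every Hermitian matrix is the centered operator of a sheaf. The shift and the factor preserve strict local maximizers, and the factor multiplies all barriers.

**Lemma 2.** *Let $4q\notin\mathbb Z$, and let $A_0$ be Hermitian on $\mathbf 1^\perp\subset\mathbb C^n$ with $I\preceq A_0\preceq2I$. Some sheaf with $d=1$ on the complete directed graph has $A=\frac12I+\gamma A_0$ with $\gamma\ge|\sin4\pi q|/(16n)$.*

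*Proof.* Extend $A_0$ by zero on $\mathbf 1$, and set $Z_{ij}=(A_0)_{ij}-\frac12\big((A_0)_{ii}+(A_0)_{jj}\big)$. Then $Z$ is Hermitian with zero diagonal, $PZP=A_0$, and $|Z_{ij}|\le4$. For $i\ne j$,

$$\Re Z_{ij}=-\tfrac12(\mathbf e_i-\mathbf e_j)^\top A_0(\mathbf e_i-\mathbf e_j)<0 .$$

The numbers $\omega=e^{2\pi\mathbf iq}$ and $\bar\omega$ are independent over $\mathbb R$. Hence $Z_{ij}=\omega\tau_{ij}+\bar\omega\tau_{ji}$, with real coefficients $\tau_{ij}=\Im(\omega Z_{ij})/\sin4\pi q$.

The nonnegative matrix $(|\tau_{ij}|+|\tau_{ji}|)$ is positive off the diagonal. It therefore has a Perron vector $g>0$, with eigenvalue $0<\varrho\le8n/|\sin4\pi q|$. On $e=(i\to j)$ put

$$F_{i\lhd e}=\sqrt{\frac{|\tau_{ij}|g_j}{\varrho g_i}},\qquad F_{j\lhd e}=\operatorname{sgn}(\tau_{ij})\sqrt{\frac{|\tau_{ij}|g_i}{\varrho g_j}} .$$

Every $D_i$ equals $1$, and the two coefficients of $e$ have product $\tau_{ij}/\varrho$. Thus $Q=\frac12I+Z/(2\varrho)$. □

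**Peaks.** A *peak* of a continuous function $h$ on a compact metric space is a nonempty open set $U$ with $\max_{\bar U}h>\max_{\partial U}h$, where $\max\emptyset=-\infty$.

**Lemma 3.** ***(1)** Let $\chi\ge0$ be continuous with zero set $X_0$, and let $Y\supset X_0$ be open. If $h|_{X_0}$ has $k$ disjoint peaks, then $h-\Gamma\chi$ has $k$ disjoint peaks contained in $Y$ for all large $\Gamma$.*

***(2)** If the Rayleigh quotient of a Hermitian matrix has $k$ disjoint peaks on $\mathcal M$, then an arbitrarily small Hermitian perturbation makes its maximum over each of them a strict local maximum.*

*Proof.* (1) For each peak $U$, let $E\subset U$ be the compact set of maximizers of $h$ on $\bar U$, and let $h_E$ be the maximum. Take small open metric neighborhoods $U'$ of these sets that are disjoint, lie in $Y$, and satisfy $\bar U'\cap X_0\subset U$. The compact set $\partial U'\cap\{h\ge h_E\}$ misses $X_0$, so $\chi$ has a positive lower bound on it. For large $\Gamma$ we get $h-\Gamma\chi<h_E$ on $\partial U'$, while $h-\Gamma\chi=h_E$ on $E$.

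(2) Peaks persist under small perturbations. The map $[v]\mapsto vv^*/\|v\|^2$ embeds $\mathcal M$ in the Hermitian matrices, and Rayleigh quotients are the restrictions of linear functions. Almost every linear function on an embedded manifold has only nondegenerate critical points (Guillemin & Pollack, 1974, §1.7). □

## B PROOFS

**Proof of Proposition 1.** *Monotonicity.* Let $\nu(x)$ be $\sqrt2$ times the spectral norm of $[\Re x\ \ \Im x]$, and let $\mathcal B$ be the unit ball of $\nu$. This norm is invariant under phases and equals $1$ on $\mathcal S$. For regular $z$, the singular value decomposition shows that $\mathcal W(z)$ is the unique maximizer of $\Re z^*y$ over $y\in\mathcal B$. For $y\in\mathcal B$ with $Ay$ regular, put

$$\Phi(y)=y^*Ay,\qquad \mathcal T(y)=\mathcal W(Ay),\qquad g(y)=\Re\,(Ay)^*(\mathcal T(y)-y).$$

Then $g(y)\ge0$, with equality exactly when $y=\mathcal T(y)$. In that case $y\in\mathcal S$ and $Ay$ is normal to $\mathcal S$, so $[y]$ is a critical point of $f$ on $\mathcal M$.

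The vectors $y_t=x_t/(t+\nu(x_0))$ satisfy $y_{t+1}=y_t+\gamma_t(\mathcal T(y_t)-y_t)$ with $\gamma_t=1/(t+1+\nu(x_0))$. They stay in $\mathcal B$, and convexity of $\Phi$ gives

$$\Phi(y_{t+1})\ge\Phi(y_t)+2\gamma_t\,g(y_t).\tag{3}$$

Since $\sum\gamma_t=\infty$ and $\Phi$ is bounded on $\mathcal B$, every infinite trajectory has $\liminf g(y_t)=0$.

*Attractors are strict local maximizers of $f$.* Let $[v]$ be an attractor with neighborhood $U$. The iteration is defined at $v$, so $Av$ is regular. For $[x_0]\in U$, choose a subsequence with $g(y_t)\to0$ and $y_t\to y$. Since $\Phi(y)\ge\Phi(y_0)>0$, the vector $y$ is a nonzero multiple of $v$. Hence $g(y)=0$, so $[v]\in\mathcal M$ and $\Phi(y_t)$ increases to $f(v)$.

If also $x_0\in\mathcal S$, this gives $f(x_0)\le f(v)$. Equality forces $g(y_0)=0$. Then $y_t$ is constant and $[x_0]=[v]$.

*Optimality conditions.* Let $v=v_1+\mathbf iv_2\in\mathcal S$ represent a strict local maximizer, and let $\lambda=f(v)$. The normal space of $\mathcal S$ at $v$ is $\mathbb Rv\oplus\mathbb C\bar v$, so $Av=\lambda v+\mu\bar v$. Rotate the phase of $v$ so that $\mu\ge0$. Then

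$$Av=(\lambda+\mu)v_1+\mathbf i(\lambda-\mu)v_2 .\tag{4}$$

For $u\perp v,\bar v$, the curve $w(r)=v+ru-\frac{r^2}2(u^\top u)\bar v$ satisfies $w^\top w=0$, and

$$K_v(w(r))=r^2\big(K_v(u)-\mu\Re\,u^\top u\big)+O(r^3).$$

Varying the phase of $u$ gives

$$u^*Au+\mu|u^\top u|\le\lambda\|u\|^2\qquad(u\perp v,\bar v).\tag{5}$$

Since $K_v(u+\zeta v)=K_v(u)$ for $\zeta\in\mathbb C$, the form $K_v$ is nonpositive on a complex hyperplane. So $\lambda$ is at least the second largest eigenvalue of $A$, which proves the claim on the energy.

Choose a real $v_3\perp v_1,v_2$ with $\|v_3\|=\|v_2\|$, and set $v_\theta=v_1+\mathbf i(v_2\cos\theta+v_3\sin\theta)\in\mathcal S$. By convexity, $\Phi(v_\theta)\ge\lambda-(\lambda-\mu)(1-\cos\theta)$. Strictness therefore gives $\lambda>\mu$. By Eq. 4, $Av$ is regular and $\mathcal T(v)=v$.

*Strict local maximizers attract.* Let $O=\{e^{\mathbf i\theta}v\}$ and $\mathcal B_\rho=\{y\in\mathcal B:\operatorname{dist}(y,O)\le\rho\}$. The map $\mathcal T$ is smooth near $O$ and fixes it pointwise. For $y$ near $O$, the segment from $y$ to $\mathcal T(y)$ therefore lies within $C\operatorname{dist}(y,O)$ of $O$, for some constant $C\ge1$.

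A smooth semialgebraic function has finitely many critical values (Bochnak et al., 1998, Ch. 9). Together with strictness, this shows that $[v]$ is an isolated critical point. So for small $\rho$ we have $\Phi(\mathcal T(y))\le\lambda$ on $\mathcal B_\rho$ and $g>0$ on $\mathcal B_\rho\setminus O$. On the latter set, $\Phi(y)\le\Phi(\mathcal T(y))-2g(y)<\lambda$. The compact sets

$$\mathcal O_\tau=\{y\in\mathcal B_\rho:\Phi(y)\ge\lambda-\tau\}$$

are thus neighborhoods of $O$ in $\mathcal B$ that shrink to $O$ as $\tau\to0$.

Choose $\tau>0$ with $\mathcal O_\tau\subset\mathcal B_{\rho/(2C)}$. By Eq. 3, $\mathcal O_\tau$ is invariant, and it contains $y_0$ whenever $[x_0]$ is close to $[v]$. Since $\liminf g(y_t)=0$, a subsequence approaches $O$. Hence $\Phi(y_t)$ increases to $\lambda$, and $[x_t]\to[v]$. □

**Proof of Theorem 1.** Let $v\in\mathcal S$ represent an attractor, with the notation above.

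(1) The matrix $A$ is real. By Eq. 4, $v_1$ and $v_2$ are eigenvectors with eigenvalues $\lambda\pm\mu$. By Eq. 5, all other eigenvalues are at most $\lambda-\mu$. If one of them were equal to $\lambda-\mu$, taking its eigenvector as $v_3$ would make $f(v_\theta)$ constant, contrary to strictness. Thus $v_1,v_2$ span the unique dominant plane of $A$. Its complexification contains only two points of $\mathcal M$, namely $[v]$ and $[\bar v]$.

(2) The diagonal blocks of $Q$ equal $\frac12I_d$ and the others are purely imaginary, so $A+\bar A=I$. Hence $\mu=v^\top Av=\frac12v^\top v=0$, which gives $Av=\lambda v$ and $A\bar v=(1-\lambda)\bar v$. The trace of $A$ on $\{v,\bar v\}^\perp$ is $(N-2)/2$, so Eq. 5 gives $\lambda\ge\frac12$. By Eq. 5 again, $\lambda$ is the largest eigenvalue. It exceeds $\frac12$, since otherwise $A=\frac12I$ and $f$ is constant.

A second attractor $[u]$ would have the same eigenvalue $\lambda\neq1-\lambda$. It would be orthogonal to $\bar v$, that is, $v^\top u=0$. This contradicts Lemma 1(1), proved next. □

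**Proof of Lemma 1.** (1) If $u^\top a=0$, then $[a+ru]\in\mathcal M$ for all real $r$. The quadratic $r\mapsto K_a(a+ru)$ has a strict local maximum of value zero at $r=0$. It therefore equals $r^2K_a(u)$ with $K_a(u)<0$, contrary to $f(u)\ge f(a)$.

(2) By (1), the scaling is possible and $s\ne0$. The Gram matrix of $p,a,b$ under $u^\top v$ has determinant $2s$, so these vectors are independent. For real $r$, put

$$w(r)=(1-r)a+rsp+r(r-1)b=a+r(sp-a-b)+r^2b .$$

Then $w^\top w=2sr(1-r)\big(1+(r-1)-r\big)=0$. This curve in $\mathcal M$ passes through $[a]$ at $r=0$ and through $[p]$ at $r=1$. As $|r|\to\infty$ it tends to $[b]$ without reaching it.

Write $\Psi(w(r))=\sum_{j=0}^4k_jr^j$. The three leading coefficients are

$$k_2=\Psi(sp-a-b)+2\Psi(a,b),\qquad k_3=2\Psi(sp-a-b,b),\qquad k_4=\Psi(b),$$

so $\Lambda(\Psi)=k_2+k_3+k_4$.

For $\Psi=K_a$, local maximality at $r=0$ gives $k_0=k_1=0$. Hence $\Lambda(K_a)=K_a(w(1))=|s|^2K_a(p)\ge0$.

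For $\Psi=K_b$, local maximality at $1/r=0$ gives $k_4=k_3=0$. The remaining polynomial $k_0+k_1r+k_2r^2$ is negative for all large $|r|$, by strictness, and is nonnegative at $r=0$ and $r=1$. Hence $\Lambda(K_b)=k_2<0$. By concavity the polynomial is nonnegative on $[0,1]$, which gives the path.

Subtracting the two results,

$$(f(a)-f(b))\,\Lambda(\|\cdot\|^2)=\Lambda(K_b)-\Lambda(K_a)<0 .$$

So $f(a)>f(b)$ and $\Lambda(\|\cdot\|^2)<0$. Finally, $\Lambda(K_p)=\Lambda(K_a)-(f(p)-f(a))\Lambda(\|\cdot\|^2)\ge0$. □

**Proof of Theorem 2.** Let $p\in\mathcal S$ maximize $f$. Let $[a_1],\dots,[a_m]$ be distinct attractors other than $[p]$, scaled so that $p^\top a_j=1$. Take two of them, $a$ and $b$, with $f(a)\ge f(b)$. Since

$$\|a-sp\|^2\ge|(a-sp)^\top(a-sp)|=2|s|,$$

Lemma 1 gives $\Re\,a^*b+|a^\top b|<0$. For every $\theta$, the vectors $u_j(\theta)=\Re(e^{\mathbf i\theta}a_j)\in\mathbb R^N$ therefore satisfy

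$$u_i(\theta)^\top u_j(\theta)=\tfrac12\Re\big(a_i^*a_j+e^{2\mathbf i\theta}a_i^\top a_j\big)<0\qquad(i\ne j).$$

Consider a nontrivial relation $\sum c_ju_j=0$. If both signs occurred, the vector $\sum_{c_j>0}c_ju_j=\sum_{c_j<0}|c_j|u_j$ would have negative squared norm. If some $c_i$ vanished, the product of $u_i$ with the relation would then be nonzero. So every nontrivial relation has full support. The relations thus form a space of dimension at most one, and $m\le N+1$. Counting $[p]$ gives at most $N+2=nd+1$ attractors.

If $m=N+1$, then $\det[u_1(\theta),\dots,u_N(\theta)]$ never vanishes. It is multiplied by $(-1)^N$ between $\theta=0$ and $\theta=\pi$, so $N$ is even and $nd$ is odd. □

**Proof of Theorem 3.** By Lemmas 2 and 3(2), it suffices to find a Hermitian form on $\mathbb C^N$, with $N=n-1$, whose Rayleigh quotient has $N-1$ disjoint peaks on $\mathcal M$. We build the peaks on a real light cone, embed the cone in $\mathcal M$ using one extra dimension, and penalize departures from it.

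*Step 1: peaks on a light cone.* We claim that for every $k\ge2$ there are quadratic forms $J,G,\Psi$ on $\mathbb R^k$, with $J$ of signature $(1,k-1)$ and $G\succ0$, such that $\Psi/G$ has $k$ disjoint peaks on

$$X_J=\{[x]\in\mathbb{RP}^{k-1}:J(x)=0\}.$$

For $k=2$ this set consists of two points, each of which is a peak.

For the induction step, choose coordinates with $J=x_1^2-\sum_{j>1}x_j^2$. On $\mathbb R^{k+1}$ put

$$J'(x,t)=J(x)+2tx_1,\qquad G'(x,t)=G(x)-2\kappa tx_1+Ct^2 .$$

The form $J'$ has signature $(1,k)$. Choose $\kappa$ so large that $G+\kappa J$ is negative definite on $\{x_1=0\}$, and then $C$ so large that $G'\succ0$. The function $\chi=t^2/G'$ on $X_{J'}$ has zero set $X_J$.

In the chart $t=1$ of $X_{J'}$ we have $2x_1=-J(x)=O(\|x\|^2)$. Hence $G'=C+G(x)+\kappa J(x)<C$ for small $x\ne0$, and $[0,1]$ is a strict local minimizer of $\chi$. For large $\Gamma$, a small ball around this point is a peak of

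$$\frac{\Psi}{G'}-\Gamma\chi=\frac{\Psi(x)-\Gamma t^2}{G'} .$$

Lemma 3(1) supplies $k$ further peaks outside the closure of this ball, which proves the claim.

*Step 2: the embedding.* Take $k=N-1$. Scale $G$ so that $G\pm J\succ0$, and choose coordinates in which $(G+J)/2$ has matrix $I$. Let $R\succ0$ be the matrix of $(G-J)/2$, with eigenvalues $r_1\ge\dots\ge r_k$.

We use the converse of rank-one interlacing (Horn & Johnson, 2013, §4.3): if $r_1\ge s_1\ge r_2\ge\dots\ge r_k\ge s_k$, then $\operatorname{diag}(s)+yy^\top$ has spectrum $r$ for some real $y$. Apply it to $s=(r_2,r_2,r_4,r_4,\dots)$, with a final $0$ when $k$ is odd. Since the nonzero entries come in pairs, $\operatorname{diag}(s)=\Omega_0^\top\Omega_0$ for a real antisymmetric $\Omega_0$. After an orthogonal conjugation we obtain $R=\Omega^\top\Omega+yy^\top$ with $\Omega$ real and antisymmetric. The matrix

$$\Theta=\begin{bmatrix}I+\mathbf i\Omega\\ \mathbf iy^\top\end{bmatrix}\in\mathbb C^{N\times k}$$

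satisfies $\Theta^\top\Theta=I-R=J$. For real $x$ it also satisfies $\|\Theta x\|^2=x^\top(I+R)x=G(x)$.

*Step 3: confinement.* Return to real coordinates in which $J=x_1^2-\sum_{j>1}x_j^2$. Since $\Theta^\top\Theta$ is invertible, there is a vector $w$ with $\Theta^\top w=0$ and $w^\top w=-1$, and each $v\in\mathbb C^N$ has a unique expression $v=\Theta z+\zeta w$. Consider the Hermitian form

$$\Pi(v)=-|z_1|^2+\sum_{j>1}|z_j|^2+2|\zeta|^2 .$$

If $v^\top v=0$, then $z_1^2=\sum_{j>1}z_j^2+\zeta^2$, and the triangle inequality gives $\Pi(v)\ge|\zeta|^2$. Moreover, $\Pi(v)=0$ exactly when $\zeta=0$ and $z$ is a complex multiple of a real vector.

Thus $\Pi/\|v\|^2$ is nonnegative on $\mathcal M$, and its zero set is the homeomorphic image of $X_J$ under $\Theta$. On that set, the Rayleigh quotient of the Hermitian form $z^*\Psi z$ equals $\Psi/G$. By Lemma 3(1), the Rayleigh quotient of $z^*\Psi z-\Gamma\Pi(v)$ has $N-1$ disjoint peaks for large $\Gamma$. □

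**Proof of Corollary 1.** Give the identifier channels zero scale and zero shift, so that they never change. Let $M^H$ and $M^T$ read only the real parts of these channels. The arc $i\to j$ then receives the coefficients $M^H_{ij}$ and $M^T_{ji}$. These can be prescribed freely, and the rank is at most $n$. We prescribe the sheaf of Theorem 3.

Call the last two channels $h$ and $h'$. Give both the shift $\sqrt n$, give $h$ zero scale, and give $h'$ the scale $I_2/\sqrt2$. Let $W_2$ feed $h'-h$ into the branch of $h'$. Before the shift, every entry of a whitened channel has modulus at most $\sqrt n$. The real parts of $h$ and $h'$ therefore never decrease, and $\sigma$ acts as the identity. The difference $h'-h$, divided by $\sqrt n$, obeys Eq. 1 with the ridge included, and $\nu(x_0)\ge\|x_0\|\ge1$.

For each attractor, take $\mathcal O_\tau$ as in the proof of Proposition 1, with $\tau$ so small that its lines lie in $U_j$. Let $Y$ be the real matrix of $Ay_t$. The ridge replaces $\mathcal T(y_t)$ by

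$$\tfrac1{\sqrt2}\,Y\Big(Y^\top Y+\epsilon\big((t+\nu(x_0))^{-2}+\|Y\|_F^2\big)I_2\Big)^{-1/2}.$$

This point lies in $\mathcal B$. It is within $C'\epsilon$ of $\mathcal T(y_t)$, uniformly in $t$ and in $y_t\in\mathcal O_\tau$. Eq. 3 thus holds with $g-C'\epsilon$ in place of $g$.

Choose $\epsilon$ so that, for all the attractors, $C'\epsilon$ is smaller than $\rho/2$, than $\tau/4$, and than the positive infimum of $g$ on $\mathcal O_\tau\setminus\mathcal O_{\tau/2}$. A step from $\mathcal O_\tau$ then stays in $\mathcal B_\rho$. It increases $\Phi$ if it starts outside $\mathcal O_{\tau/2}$, and lowers $\Phi$ by at most $\tau/2$ otherwise. Hence $\mathcal O_\tau$ is invariant. □

**Proof of Theorem 4(1).** Let $p\in\mathcal S$ maximize $f$, with its phase chosen so that $Ap=f(p)p+\mu\bar p$ and $\mu\ge0$. By Lemma 1, the attractors other than $[p]$ have distinct energies, so at most two attractors are global minimizers. Let $[a_1],\dots,[a_m]$ be the non-global attractors with barrier at least $\eta$. Order them by decreasing $f$ and scale them so that $p^\top a_j=1$. In particular, $\|a_j\|\ge1$. We show that $m\le4+\frac32\log_2(1/\eta)$, and may assume $m\ge3$.

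*Step 1: geometric growth.* Put $\phi(v)=-K_p(v)+\mu\Re\,v^\top v$. If $p^\top v$ is real, then $\phi(v+\zeta p)=\phi(v)$ for all $\zeta\in\mathbb C$, because both $K_p(v)$ and $\mu\Re\,v^\top v$ change by $2\mu(p^\top v)\Re\zeta$. If $p^\top v>0$, we can choose $\zeta$ with $[v+\zeta p]\in\mathcal M$. Maximality of $p$ then gives $\phi(v)\ge0$.

The functional $\Lambda$ vanishes on the form $\Re\,v^\top v$. For $i<j$, Lemma 1 therefore gives

$$\phi(a_i)+2\phi(a_i,a_j)=\Lambda(\phi)=-\Lambda(K_p)\le0 .$$

Set $c_m=1$, $c_i=2^{m-1-i}$ for $3\le i<m$, and $c_2=2^{m-4}$. Then $\sum_{j>i}c_j=2^{m-1-i}$ for $2\le i<m$, and

$$0\le\phi\Big(\sum_{i\ge2}c_ia_i\Big)\le\sum_{i\ge2}c_i\Big(c_i-\sum_{j>i}c_j\Big)\phi(a_i)=\phi(a_m)-4^{m-4}\phi(a_2).\tag{6}$$

*Step 2: a lower bound on $\phi(a_2)$.* We have $\phi(a_j)=(f(p)-f(a_j))\|a_j\|^2$. The path of Lemma 1 from $[a_1]$ to $[p]$ shows that $\eta\le f(a_1)-f(a_2)$. Hence $\phi(a_2)\ge\eta$.

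*Step 3: an upper bound on $\phi(a_m)$.* Let $a=a_m/\|a_m\|$ and $\delta=p^\top a=1/\|a_m\|$. We claim that $\eta\le\delta$. This is clear if $\delta=1$, so suppose that $\delta<1$.

Choose $p'=e^{\mathbf i\theta}p$ with $\Re\,a^*p'\ge0$ and $K_a(a,p')\ge0$. This is possible because each condition holds on a closed half-circle of phases. For $\alpha\in[0,\pi/2]$, the vector $z=a\cos\alpha+p'\sin\alpha$ satisfies $\|z\|\ge1$, $f(z)\ge f(a)$ and $|z^\top z|\le\delta$.

The real matrix of $\hat z=z/\|z\|$ has singular values $\sqrt{(1\pm\kappa)/2}$, where $\kappa=|\hat z^\top\hat z|\le\delta$. So $\hat z$ is regular, and

$$\|\mathcal W(\hat z)-\hat z\|^2=2-\sqrt{1+\kappa}-\sqrt{1-\kappa}\le\kappa^2 .$$

Since $\|A-\frac12I\|\le\frac12$, the function $f$ is $1$-Lipschitz on unit vectors. Thus $\alpha\mapsto[\mathcal W(\hat z)]$ is a path in $\mathcal M$ from $[a]$ to $[p]$ along which $f\ge f(a)-\delta$. This proves the claim, and so $\phi(a_m)\le\|a_m\|^2\le\eta^{-2}$.

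Eq. 6 now gives $4^{m-4}\le\eta^{-3}$, as required. □

**Proof of Theorem 4(2).** Let $N=2m+3$. Choose unitary coordinates $v=(z_0,z_1,z_2,y,y')\in\mathbb C^3\times\mathbb C^m\times\mathbb C^m$ in which

$$v^\top v=z_1^2-2z_0z_2+2y^\top y' .$$

They exist because $u_1^2+u_2^2=2\cdot\frac{u_1+\mathbf iu_2}{\sqrt2}\cdot\frac{u_1-\mathbf iu_2}{\sqrt2}$. The chart $z_0=1$ of $\mathcal M$ has coordinates $(\xi,y,y')$, with $z_1=\sqrt2\,\xi$ and $z_2=\xi^2+y^\top y'$.

Put $r_i=25^{-i}$, $R=r_m^{-6}$, $\Gamma=25R^6$ and $\ell_i=z_2-\sqrt2\,r_iz_1$. Define the Hermitian forms

$$\Phi_0=-|z_0|^2+\sum_{i=1}^m\big(6r_i\Re(\bar y_i\ell_i)-r_i^6|y_i|^2\big),$$

$$\Phi=\Phi_0-\Gamma\big(|z_1|^2-2\Re\,\bar z_0z_2\big)-\Gamma^3\|y'\|^2 .$$

In the chart,

$$\Phi=\Phi_0-4\Gamma(\Im\xi)^2+2\Gamma\Re\,y^\top y'-\Gamma^3\|y'\|^2.\tag{7}$$

We show that the disjoint sets

$$U_j=\{2r_{j+1}<\Re\xi<2r_j,\ \ |\Im\xi|<1,\ \ \|y\|<R,\ \ \|y'\|<1\},\qquad1\le j\le m,$$

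are peaks of $\Phi/\|v\|^2$. Throughout we use $\sum_i6r_i|y_i|\le\frac14\|y\|$.

*Step 1: the real slice.* Let $\xi=x\in[0,2r_1]$ and $y'=0$. Then $\Phi=\Phi_0$ and $\ell_i=x(x-2r_i)$. Completing squares gives, for $\lambda\ge0$,

$$\max_y\big(\Phi_0-\lambda\|y\|^2\big)=g_\lambda(x):=-1+\sum_{i=1}^m\frac{9r_i^2x^2(x-2r_i)^2}{\lambda+r_i^6}.$$

At $x=2r_j$ and $\lambda=r_j^6$, the term $i=j$ vanishes and every other term is at most $144\cdot625^{-|i-j|}$. Hence

$$g_{r_j^6}(2r_j)\le-1+\tfrac{288}{624}<-\tfrac12\qquad(1\le j\le m+1).\tag{8}$$

Since $|\ell_i|\le1$ on the slice, we also have

$$\Phi_0\le-1+\|y\|-\|y\|^2/R\le-1\qquad\text{whenever }\|y\|\ge R.\tag{9}$$

On the other hand, the term $i=j$ alone gives $g_{2r_j^6}(r_j)\ge2$. By Eq. 9, the point with $x=r_j$ and the maximizing $y$ lies in $U_j$. At this point $\|v\|^2=(1+r_j^2)^2+\|y\|^2$, so $\Phi>2r_j^6\|v\|^2$.

*Step 2: the boundary.* Suppose that $v\in\bar U_j$ satisfies $\Phi(v)\ge r_j^6\|v\|^2$. We show that $v\in U_j$.

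On $\bar U_j$ we have $|\ell_i|\le3R$, so $\Phi_0\le R^2$. Moreover, $2\Gamma\Re\,y^\top y'\le\frac12\Gamma^3\|y'\|^2+2R^2/\Gamma$. Eq. 7 then yields

$$\Phi(v)\le\Phi_0(v)+\tfrac15,\qquad 4\Gamma(\Im\xi)^2+\tfrac12\Gamma^3\|y'\|^2\le2R^2 .$$

In particular, $|\Im\xi|$ and $\|y'\|$ are at most $R\,\Gamma^{-1/2}<1$.

Let $\tilde v$ be the slice point $(\Re\xi,y,0)$. Then

$$|\ell_i(v)-\ell_i(\tilde v)|\le2|\Im\xi|+R\|y'\|\le3R^2\Gamma^{-1/2},$$

so $|\Phi_0(v)-\Phi_0(\tilde v)|\le R^3\Gamma^{-1/2}=\frac15$. It follows that $\Phi_0(\tilde v)-r_j^6\|y\|^2\ge-\frac25$. Eq. 9 excludes $\|y\|=R$. Since $g_\lambda$ is nonincreasing in $\lambda$, Eq. 8 excludes both $\Re\xi=2r_j$ and $\Re\xi=2r_{j+1}$. Hence $v\in U_j$.

*Step 3: realization.* By Steps 1 and 2, the maximum of $\Phi/\|v\|^2$ on $\bar U_j$ exceeds its maximum on $\partial U_j$ by at least $r_j^6\ge1/R$. Apply Lemma 3(2) with a perturbation of norm at most $1/(4R)$, and let $A_1$ be the resulting matrix. Its maximizer in $U_j$ is strict, and any path from it to a higher value crosses $\partial U_j$. Its barrier is therefore at least $1/(2R)$.

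Since $\|A_1\|\le3\Gamma^3$, Lemma 2 applies to $A_0=\frac32I+A_1/(6\Gamma^3)$ with $n=2m+4$. The resulting sheaf has $m$ attractors with barrier at least

$$\frac{|\sin4\pi q|}{192\,(2m+4)\,R\,\Gamma^3}.$$

As $R=25^{6m}$ and $\Gamma=25R^6$, this is at least $|\sin4\pi q|\,C^{-m}$ for an absolute constant $C$. □
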